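\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Hypothesis}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vx}{\bm{x}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Event-Triggered Desynchronisation of Large Weakly Coupled Oscillator Networks with One Input and One Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In closed-loop deep brain stimulation, one electrode drives an entire population and one aggregate signal is recorded. We prove that these resources suffice to desynchronise any sufficiently large, weakly coupled network of nearly identical limit-cycle oscillators, whatever its topology. We assume that the nominal frequency is known and that the phase response curve and the recorded waveform have nonzero first harmonics. Let $D$ bound the coupling and heterogeneity, let $\delta$ be a small target level, and suppose $D\lesssim\delta^2$. An event-triggered stimulus of amplitude $O(D/\sqrt\delta)$, with positive dwell time, brings the order parameter below $\delta$ and keeps it there, from almost every initial state in a prescribed compact part of the basin of the cycle. The controller does not depend on the network or its size, tolerates unequal positive input gains and small measurement errors, and can find its own stimulation phase. The result concerns the original state equations. The amplitude is of optimal order in the worst case: for a sinusoidal phase response, time-varying detunings and any even number $N\ge4$ of oscillators, every causal controller needs amplitude of order $D/\sqrt\delta$, even with access to the full state.
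\end{abstract}

\section{Introduction}

Excessive synchrony of neuronal populations accompanies Parkinson's disease and essential tremor. Closed-loop deep brain stimulation (DBS) seeks to disrupt it by timing the stimulus to the recorded rhythm \cite{Tass,Cagnan,Weerasinghe}. The associated control problem is severely underactuated. All oscillators receive the same input, only their summed activity is observed, their connections are unknown, and the stimulus should be updated sparingly. Can desynchronisation be guaranteed under all of these constraints together?

Mean-field feedback schemes have mainly been justified through amplitude equations, low-dimensional reductions of globally coupled populations, and simulation \cite{RP,Montaseri,Rosenblum,Ozawa,Pyragas}. Lyapunov designs with one input are available when the phase distribution is fed back \cite{Monga}. For finite Kuramoto networks, Franci et al.\ \cite{Franci} analysed scalar mean-field feedback rigorously. They obtained conditions for drifting phase differences and almost global results on the inhibition of oscillations. Our starting point is the event-triggered framework of Yang, Zhang, Lamb, Voon, Sch\"oll and Lin \cite{Yang}, which leaves three difficulties. (1) Its convergence analysis for heterogeneous networks uses one input per oscillator and a structural inequality on the coupling. The mean-field case is left open, because a shared input cannot cancel individual frequencies. (2) Dwell times are established for the triggered laws, but convergence is not. (3) The feedback needs the phase or pseudo-phase of every oscillator.

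We address all three for large, weakly coupled networks of nearly identical oscillators, using a different controller. It is a phase-locked sinusoid whose phase takes finitely many values and changes only at events. Theorem~\ref{thm:main} shows that, from almost every admissible initial state, the order parameter eventually stays below a prescribed level. Theorem~\ref{thm:lower} shows that the amplitude used has the optimal order for this class of systems. To our knowledge, no earlier result gives an almost global bound on the order parameter for arbitrary finite topologies with a single input and a single aggregate measurement.

The obstacle is the family of antipodal two-cluster states. For identical oscillators under gradient feedback, those with unequal clusters are saddles \cite{Sepulchre}. Their order parameters are only $2/N$ apart, so a perturbation of fixed size might carry a large network from one saddle to the next, back to synchrony. We first show that this cannot happen, with constants independent of $N$. We then show that a solution which fails to desynchronise must hold a third of the population near a repelling phase for long periods. An input with a finite bit rate can achieve this only on a null set of initial states. This step uses the volume counting behind data-rate theorems \cite{Nair,Colonius}, which usually proves that a control task is impossible and here proves convergence. Volume arguments for generic initial data in the uncontrolled Kuramoto model appear in \cite{HaRyoo}.

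Section~\ref{sec:problem} sets out the model and a phase reduction that is uniform in $N$. Section~\ref{sec:law} analyses the idealised feedback law, and Section~\ref{sec:etc} proves the main theorem. Section~\ref{sec:lag} removes the need to know the stimulation phase. Section~\ref{sec:limits} gives the lower bound on the amplitude and shows that some restriction on the coupling is necessary. Section~\ref{sec:conclusion} lists remaining questions.

\section{Problem formulation and preliminaries}\label{sec:problem}

We study $N$ oscillators $x_j\in\mathbb{R}^n$ with a scalar input $u$ and a scalar output $y$:
\begin{equation}\label{eq:main}
\dot x_j=f(x_j)+F_j(t,\vx)+b_j\,g(x_j)\,u(t),\qquad
y(t)=\frac1N\sum_{j=1}^N Y(x_j(t))+\nu(t).
\end{equation}
Here $\vx=(x_1,\dots,x_N)$, the terms $F_j$ contain the coupling and the heterogeneity, the constants $b_j$ are unknown gains, and $\nu$ is a measurable observation error. We write $\av{\cdot}$ for the average over $j$, $\|\vx\|_\infty=\max_j|x_j|$, and $\dist$ for the distance on $\mathbb{T}=\mathbb{R}/2\pi\mathbb{Z}$.

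\begin{ass}\label{ass}
(i) The functions $f,g,Y$ are smooth, and $\dot x=f(x)$ has an exponentially stable limit cycle $X(\theta)$ whose period is normalised to $2\pi$. Its asymptotic phase \cite{Guckenheimer} is the smooth map $\Theta$ from the basin to $\mathbb{T}$ with $\nabla\Theta\cdot f=1$ and $\Theta(X(\theta))=\theta$.

(ii) With the phase response curve $Z(\theta)=(\nabla\Theta\cdot g)(X(\theta))$, the coefficients
\[
Z_1=\frac1{2\pi}\int_0^{2\pi}Z(\theta)e^{-\ii\theta}\,\dd\theta,\qquad
Y_1=\frac1{2\pi}\int_0^{2\pi}Y(X(\theta))e^{-\ii\theta}\,\dd\theta
\]
are nonzero, and $\beta\le b_j\le1$ for some $\beta>0$.

(iii) Initial states lie in $\cK^N$, where $\cK$ is a compact subset of the basin. We fix a compact subset $\cK_1$ of the basin whose interior contains the cycle and the forward $f$-orbits of $\cK$. The $F_j$ are measurable in $t$ and satisfy, on $\cK_1^N$,
\[
|F_j(t,\vx)|\le D,\qquad |F_j(t,\vx)-F_j(t,\tilde\vx)|\le D\|\vx-\tilde\vx\|_\infty .
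\]
\end{ass}

We call $f,g,Y,\cK,\cK_1,\beta$ the \emph{data}. The letter $C$ denotes constants that depend only on the data and may change from line to line.

\begin{rem}
The networks in \cite{Yang} correspond to $F_j=f_j(x_j)-f(x_j)+\sum_kA_{jk}h(x_k,x_j)$. Then $D$ is controlled by $\max_j\|f_j-f\|_{C^1}$ and $\|h\|_{C^1}\max_j\sum_k|A_{jk}|$. Directed, signed, time-varying and higher-order interactions are all allowed. Small $D$ does not make the task trivial, since identical oscillators can synchronise under arbitrarily weak coupling.
\end{rem}

\begin{defn}
The order parameter is $R(t)=\av{e^{\ii\Theta(x_j(t))}}$. A solution is \emph{desynchronised to level $\delta$} if $|R(t)|\le\delta$ for all sufficiently large $t$.
\end{defn}

Near the cycle, inside $\cK_1$, choose smooth coordinates $(\theta,a)\in\mathbb{T}\times\mathbb{R}^{n-1}$ with $\theta=\Theta(x)$ and $a=0$ on the cycle. For $T\in2\pi\mathbb{N}$, the time-$T$ map of $f$ has the form $(\theta,a)\mapsto(\theta,P(\theta,a))$, where $P(\theta,0)=0$. By exponential stability we can fix $T$ and $a_1>0$ so that $|\partial_aP|\le1/4$ for $|a|\le a_1$, and so that $f$-orbits starting there remain in a compact part of the chart.

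A \emph{block input} of amplitude $U$ has the form
\begin{equation}\label{eq:block}
u(t)=-\chi_kU\sin(t+\phi_k+\arg Z_1),\qquad kT\le t<(k+1)T,
\end{equation}
with $\chi_k\in\{0,1\}$ and $\phi_k\in\mathbb{T}$. It has zero mean over each cycle of a block, so it is charge balanced. Let $(\theta_j^k,a_j^k)$ be the coordinates of $x_j(kT)$. We define the slow time $s$ and the slow block length $\tau$ by
\[
\kappa=|Z_1|U,\qquad s=\kappa t,\qquad \tau=\kappa T .
\]
The following is first-order averaging, carried out in the maximum norm.

\begin{lem}\label{lem:reduction}
There is $U_0>0$, depending only on the data, such that the following holds for $D\le U\le U_0$ and every block input. Solutions starting in $\cK^N$ remain in $\cK_1^N$, and whenever $k\tau\ge1$:
\begin{itemize}
\item[(a)] $|a_j^k|\le CU$, and
\[
\theta_j^{k+1}=\theta_j^k+\tau\chi_kb_j\sin(\theta_j^k-\phi_k)+E_j^k,\qquad |E_j^k|\le C\tau(D/U+U).
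\]
\item[(b)] For two solutions with the same input, put $\xi^k=\max_j\dist(\theta_j^k,\tilde\theta_j^k)$ and $\zeta^k=\max_j|a_j^k-\tilde a_j^k|$. Then
\[
|E_j^k-\tilde E_j^k|\le C\tau\bigl((D/U+U)\xi^k+\zeta^k\bigr),\qquad
\zeta^{k+1}\le\tfrac12\zeta^k+CU\xi^k .
\]
\item[(c)] $|e^{-\ii t}R(t)-R(kT)|\le CU$ for $kT\le t\le(k+1)T$, and
\[
\Bigl|\frac1T\int_{kT}^{(k+1)T}y(t)e^{-\ii t}\,\dd t-Y_1R((k+1)T)\Bigr|\le C(U+\sup|\nu|).
\]
\end{itemize}
\end{lem}

\begin{proof}
The perturbation $F_j+b_jgu$ has size and Lipschitz constant at most $CU$ in $\|\cdot\|_\infty$. By Gronwall's inequality, over a fixed time the flow of \eqref{eq:main} differs from the free flow by a map of size and Lipschitz constant at most $CU$. For small $U$, all oscillators therefore enter $\{|a|\le a_1\}$ after a fixed number of blocks, without leaving $\cK_1$. From then on $|a_j^{k+1}|\le\frac14|a_j^k|+CU$. Hence $|a_j^k|\le CU$ after $C\log(1/U)$ blocks, and in particular for $k\tau\ge1$. Since $|\partial_\theta P|\le C|a|$, the bound on $\zeta^{k+1}$ follows.

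Next, integrate
\[
\frac{\dd}{\dd t}\Theta(x_j)=1+\nabla\Theta(x_j)\cdot F_j+b_j(\nabla\Theta\cdot g)(x_j)\,u
\]
over block $k$, and regard each term as a function of the state at time $kT$. The first term contributes a multiple of $2\pi$. The second has size and Lipschitz constant at most $CD$. In the third, replace $x_j(t)$ by the free solution from $(\theta_j^k,a_j^k)$. The error has size and Lipschitz constant at most $CU^2$. Then replace that solution by $X(\theta_j^k+t)$. This error is $U$ times a function of $(\theta_j^k,a_j^k)$ that is uniformly bounded in $C^2$ and vanishes at $a=0$. On $\{|a|\le CU\}$ its size and its Lipschitz constant in $\theta$ are thus at most $CU^2$, and its Lipschitz constant in $a$ is at most $CU$. What remains is
\[
b_j\int_{kT}^{(k+1)T}Z(\theta_j^k+t)u(t)\,\dd t=\tau\chi_kb_j\sin(\theta_j^k-\phi_k).
\]
As $\tau$ is a fixed multiple of $U$, this proves (a) and (b). Part (c) follows from $x_j(t)=X(\theta_j^k+t)+O(U)$ on the block and the definition of $Y_1$.
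\end{proof}

\section{A common control law for desynchronisation}\label{sec:law}

Lemma~\ref{lem:reduction} says that the stimulus repels phases from $\phi_k$. The natural feedback places $\phi_k$ at the mean phase. In the notation of \cite{Yang}, this is the mean-field law with sine gain $-1/|R|$ and zero cosine gain. We analyse it under arbitrary bounded perturbations.

Let $\theta_j(s)$ be absolutely continuous, and write
\[
re^{\ii\psi}=\av{e^{\ii\theta_j}},\qquad w_j=\dist(\theta_j,\psi)\in[0,\pi],
\]
where $\psi$ is real and continuous on intervals with $r>0$. Given $\eta>0$, set
\begin{equation}\label{eq:constants}
\gamma=\frac{\beta}{32},\qquad L=\frac{\pi}{5\gamma},\qquad B=\frac{20000}{(\beta\gamma)^3},\qquad \rho=B\eta^2 .
\end{equation}
A \emph{turn} is a closed time interval of length at most $1$ on which $\max\psi-\min\psi\ge\gamma$. An interval that contains no turn is \emph{calm}.

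\begin{thm}\label{thm:barrier}
Let $N$ be arbitrary and $\beta\le b_j\le1$. Suppose that, on a compact interval $I$,
\begin{equation}\label{eq:inclusion}
r\ge\rho,\qquad |\dot\theta_j-b_j\sin(\theta_j-\psi)|\le\eta\quad\text{a.e., for all }j .
\end{equation}
Then:
\begin{itemize}
\item[(a)] $r(s')\le r(s)+3\eta^2/\beta^2$ for all $s\le s'$ in $I$;
\item[(b)] $I$ contains at most $\eta^{-2}$ turns with disjoint interiors;
\item[(c)] if $[s,s']\subset I$ is calm, $s'-s\ge L$ and $w_j(s)\ge\pi/12$, then $w_j(s')\ge5\pi/6$.
\end{itemize}
\end{thm}

\begin{proof}
Since $\rho\le r\le1$, we have $\eta\le\gamma/32$. Put $\sigma=\av{\sin^2w_j}^{1/2}$. The identities $\dot r=-\av{\sin(\theta_j-\psi)\dot\theta_j}$ and $r\dot\psi=\av{\cos(\theta_j-\psi)\dot\theta_j}$ give
\begin{equation}\label{eq:rdot}
\dot r\le-\beta\sigma^2+\eta\sigma\le-\frac\beta2\sigma^2+\frac{\eta^2}{2\beta},\qquad |\dot\psi|\le\frac2\rho .
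\end{equation}

\emph{Step 1: over a turn, $r$ falls by at least $6\eta^2/\beta^2$.}
Let $J$ be a turn and $H=\int_J\sigma^2$. We claim that $H\ge\gamma^3\rho/1536$. This is clear if $\sqrt H\ge\gamma/32$. Otherwise fix $s_*\in J$ and let $G(\phi)=\av{\sin^2(\theta_j(s_*)-\phi)}^{1/2}$. By Minkowski's inequality, for $s\in J$,
\[
|\sigma(s)-G(\psi(s))|\le\av{(\theta_j(s)-\theta_j(s_*))^2}^{1/2}\le\int_J(\sigma+\eta)\le\sqrt H+\eta\le\frac\gamma{16}.
\]
The range of $\psi$ on $J$ contains an interval of length $\gamma$. Take $\phi$ in its first third and $\phi'$ in its last third. Since $|\sin(\phi-\phi')|\le|\sin(\theta-\phi)|+|\sin(\theta-\phi')|$ for every $\theta$,
\[
G(\phi)+G(\phi')\ge\sin(\gamma/3)\ge\gamma/4 .
\]
So $G\ge\gamma/8$ throughout one of these two thirds, and $\sigma\ge\gamma/16$ while $\psi$ lies in it. By \eqref{eq:rdot}, crossing that third takes time at least $\gamma\rho/6$. This proves the claim. Integrating \eqref{eq:rdot}, the change of $r$ over $J$ is at most
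\[
-\frac{\beta\gamma^3B\eta^2}{3072}+\frac{\eta^2}{2\beta}\le-\frac{6\eta^2}{\beta^2}.
\]

\emph{Step 2: on a calm interval, oscillators do not return to $\psi$.}
Let $[s,s']$ be calm and $w_j(s)\ge\pi/12$. Suppose first that $s'-s\le1$, and put $\hat w=\dist(\theta_j,\psi(s))$. Then $|\hat w-w_j|\le\gamma$ on $[s,s']$. Wherever $\sin\hat w\ge1/4$, and so on a neighbourhood of $[\pi/12,11\pi/12]$, the derivative of $\hat w$ is at least $\beta/4-\gamma-\eta\ge6\gamma$. Thus
\[
w_j(s')\ge\min\{w_j(s)+6\gamma(s'-s),\,11\pi/12\}-\gamma .
\]
For a longer interval, apply this to consecutive unit intervals and then to the remainder. Since $11\pi/12-2\gamma\ge5\pi/6$, we obtain
\begin{equation}\label{eq:noreturn}
w_j(s')\ge\min\{w_j(s)-\gamma+5\gamma(s'-s),\,5\pi/6\}.
\end{equation}
This proves (c).

\emph{Step 3: over a calm interval, $r$ rises by at most $3\eta^2/\beta^2$.}
By \eqref{eq:rdot}, $r$ decreases while $\sigma>\eta/\beta$. It is therefore enough to compare the first and last times $s_1\le s_2$ in the interval at which $\sigma\le\eta/\beta$, if there are any. If $w_j(s_1)\le2\pi/3$, then
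\[
\cos w_j(s_2)-\cos w_j(s_1)\le1-\cos w_j(s_1)\le2\sin^2w_j(s_1).
\]
Otherwise $w_j(s_2)\ge\pi/2$ by \eqref{eq:noreturn}, and
\[
\cos w_j(s_2)-\cos w_j(s_1)\le1+\cos w_j(s_2)\le\sin^2w_j(s_2).
\]
Averaging over $j$ gives $r(s_2)-r(s_1)\le2\sigma(s_1)^2+\sigma(s_2)^2\le3\eta^2/\beta^2$.

\emph{Step 4: conclusion.}
In $[s,s']$, choose a family of turns with disjoint interiors and maximal cardinality $M$. It is finite, because a turn has length at least $\gamma\rho/2$. The remaining intervals, at most $M+1$ in number, are calm. Steps 1 and 3 give
\[
r(s')\le r(s)+3(1-M)\eta^2/\beta^2 .
\]
This proves (a). It also gives $M\le1+\beta^2/(3\eta^2)\le\eta^{-2}$, which is (b).
\end{proof}

\begin{rem}
Inequality \eqref{eq:rdot} alone would allow $r$ to grow at rate $\eta^2/(4\beta)$ until it is of order one. Part (a) bounds the total growth over any length of time. This is why a common input does not have to cancel the individual frequencies.
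\end{rem}

\section{Desynchronisation with event-triggered control}\label{sec:etc}

Given a target level $\delta$ and an amplitude $U$, set
\[
\rho=\frac\delta4,\qquad \eta=\sqrt{\frac\rho B},\qquad q=\Bigl\lceil\frac{8\pi}{\eta}\Bigr\rceil,\qquad m=\Bigl\lfloor\frac{\eta\rho}{128\tau}\Bigr\rfloor,\qquad h=m\tau .
\]
At the sampling times $t_l=lmT$, $l\ge1$, the controller computes
\[
z_l=\frac1{|Y_1|T}\int_{t_l-T}^{t_l}y(t)e^{-\ii t}\,\dd t .
\]
It stores one complex number $\hat z$, initially $0$. An \emph{event} occurs at $t_l$, and $\hat z$ is reset to $z_l$, if
\begin{equation}\label{eq:trigger}
|z_l-\hat z|\ge\frac{\eta}{32}\max\{|z_l|,\rho\}.
\end{equation}
This is a relative-error trigger as in \cite{Tabuada,Yang}, checked periodically as in \cite{Heemels}. The stimulus is
\begin{equation}\label{eq:controller}
u(t)=\begin{cases}0,&|\hat z|<\rho/2,\\ -U\sin\bigl(t+[\arg\hat z+\alpha]_q\bigr),&|\hat z|\ge\rho/2,\end{cases}
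\end{equation}
where $[\cdot]_q$ rounds to a nearest multiple of $2\pi/q$. The ideal value of the lag $\alpha$ is $\alpha_*=\arg Z_1-\arg Y_1$.

\begin{thm}\label{thm:main}
Under Hypothesis~\ref{ass} there is $c>0$, depending only on the data, with the following property. Suppose that
\begin{equation}\label{eq:conditions}
0<\delta\le c,\qquad 0<U\le c\,\delta^{3/2},\qquad D\le c\sqrt\delta\,U,\qquad N\ge c^{-1}\delta^{-3/2}\log(1/\delta),
\end{equation}
and that $\dist(\alpha,\alpha_*)\le c\sqrt\delta$. Call $\nu$ admissible if $\sup|\nu|\le c\,\delta^{3/2}$. For admissible $\nu$, the closed loop \eqref{eq:main}, \eqref{eq:trigger}, \eqref{eq:controller} has these properties.
\begin{itemize}
\item[(a)] If $|R(t)|\le\delta/5$ at some $t\ge2/\kappa$, then $|R(t')|\le\delta$ for all $t'\ge t$.
\item[(b)] There are $\lambda,t_*>0$, depending only on $\delta$, $U$ and the data, such that for $t\ge t_*$ the set
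\[
\Bigl\{\vx(0)\in\cK^N:\ \sup_{t'\ge t}|R(t')|>\delta\ \text{for some admissible }\nu\Bigr\}
\]
has outer Lebesgue measure at most $e^{-\lambda Nt}$. In particular, almost every initial state in $\cK^N$ is desynchronised to level $\delta$, for all admissible $\nu$ simultaneously.
\item[(c)] Inter-event times are at least $mT\ge c\,\delta^{3/2}/U$. The upper long-run fraction of sampling times that are events is at most $C\delta^{1/4}$.
\end{itemize}
\end{thm}

Thus, if $0<D\le c^2\delta^2$, the amplitude $U=D/(c\sqrt\delta)$ works for all sufficiently large networks.

Since $\eta$ and $\eta\rho$ are fixed multiples of $\delta^{1/2}$ and $\delta^{3/2}$, we may take $c$ so small that
\begin{equation}\label{eq:small}
\tau+C(U+\sup|\nu|)\le\frac{\eta\rho}{128},\qquad C(D/U+U)\le\frac\eta4,\qquad c\sqrt\delta\le\frac\eta4
\end{equation}
for each of the finitely many constants $C$ used below. In particular, $m\ge1$ and $\eta\rho/256\le h\le\eta\rho/128$.

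From now on $\theta_j(s)$ is the piecewise linear function with $\theta_j(k\tau)=\theta_j^k$, lifted according to Lemma~\ref{lem:reduction}(a), and $r,\psi,w_j$ refer to these functions. For $s\ge3/2$,
\begin{equation}\label{eq:interp}
|\dot\theta_j|\le2,\qquad \bigl||R(s/\kappa)|-r(s)\bigr|\le CU .
\end{equation}
We say that a solution \emph{tracks} on an interval $I\subset[2,\infty)$ if, for every $s\in I$ and $k=\lfloor s/\tau\rfloor$,
\[
r(s)\ge\rho,\qquad \chi_k=1,\qquad \dist(\phi_k,\psi(s))\le\eta/2 .
\]
Tracking implies \eqref{eq:inclusion}, because the error there is at most $2\tau+\eta/2+C(D/U+U)\le\eta$. An input is \emph{quantised} if, on each sampling interval, it equals $0$ or $-U\sin(t+\varphi)$ with $\varphi\in(2\pi/q)\mathbb{Z}$. The next lemma covers all quantised inputs, however they are generated.

\begin{lem}\label{lem:volume}
Assume \eqref{eq:conditions} with $c$ small. There are $\Lambda_1>1$, $\lambda_1>0$ and $S_*\ge2\Lambda_1$, depending only on $\delta$, $U$ and the data, such that the following holds for $S\ge S_*$. The set $\mathcal{E}_S$ of initial states in $\cK^N$ whose solution tracks on $[S/\Lambda_1,S]$ for some quantised input has measure at most $e^{-\lambda_1NS}$.
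\end{lem}

\begin{proof}
Fix a quantised input and an interval $J=[s_1/\Lambda,s_1]\subset[2,\infty)$, where $s_1\ge8L$ and $\Lambda\ge4$ will be chosen below. Put
\[
k_0=\lceil s_1/(\Lambda\tau)\rceil,\qquad k_1=\lfloor(s_1-L)/\tau\rfloor,
\]
so that $(k_1-k_0)\tau\ge s_1/2$. Consider the solutions from $\cK^N$ that track on $J$ and for which $J$ is calm. Let $\mathcal{G}$ be the Borel set of their states at time $k_0T$.

\emph{Step 1: a third of the population stays near the repelling phase.}
For such a solution, let $e_j$ be the first $k\in[k_0,k_1]$ with $w_j(k\tau)\ge\pi/12$, and let $e_j=k_1$ if there is none. If $e_j<k_1$, Theorem~\ref{thm:barrier}(c) gives $\cos w_j(s_1)\le-\sqrt3/2$. Since $\av{\cos w_j(s_1)}=r(s_1)>0$, fewer than $2N/3$ indices have $e_j<k_1$.

Let $\mu=1+\beta\tau/4$ and $\varepsilon=\pi\mu^{k_0-k_1}$. As $\log\mu\ge\beta\tau/5$, we have $\varepsilon\le\pi e^{-\beta s_1/10}$. Divide $\mathbb{T}$ into at most $3\pi/\varepsilon$ arcs of length at most $\varepsilon$. The \emph{type} of a solution consists of all the indices $e_j$ together with, for each $j$ with $e_j<k_1$, the arc containing $\theta_j^{e_j}$. The number of types is at most
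\begin{equation}\label{eq:types}
(k_1+1)^N(3\pi/\varepsilon)^{2N/3}.
\end{equation}

\emph{Step 2: each type occupies little volume.}
Take two solutions of the same type with $\zeta^{k_0}=0$. Define
\[
v_j^k=\mu^{k_0-k}\dist(\theta_j^k,\tilde\theta_j^k),\qquad W=\max_j\max_{k_0\le k\le k_1}v_j^k .
\]
Then $v_j^{e_j}\le\varepsilon$ for every $j$. For $e_j<k_1$ this holds because the arcs agree, and for $e_j=k_1$ it follows from the definition of $\varepsilon$. Lemma~\ref{lem:reduction}(b) gives $\zeta^k\le CUW\mu^{k-k_0}$, and hence, by \eqref{eq:small},
\[
|E_j^k-\tilde E_j^k|\le\eta\tau W\mu^{k-k_0}.
\]
The circle map $\theta\mapsto\theta+\tau b_j\sin(\theta-\phi_k)$ is $(1+\tau)$-Lipschitz. Within distance $\pi/3$ of $\phi_k$ it multiplies distances by at least $1+\beta\tau/2$. Within distance $\pi/3$ of $\phi_k+\pi$ it multiplies them by at most $1-\beta\tau/2$. We distinguish three ranges of $k\in[k_0,k_1)$.
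\begin{itemize}
\item If $k<e_j$, both phases lie in the expanding arc. So $(1+\beta\tau/2)v_j^k\le\mu v_j^{k+1}+\eta\tau W$, which gives $v_j^k\le\max\{v_j^{k+1},4\eta W/\beta\}$.
\item If $e_j\le k<e_j+L/\tau$, then $v_j^{k+1}+\eta W\le(1+\tau)(v_j^k+\eta W)$.
\item If $k\ge e_j+L/\tau$, both phases lie in the contracting arc, by Theorem~\ref{thm:barrier}(c). So $v_j^{k+1}\le(1-\beta\tau/2)v_j^k+\eta\tau W\le\max\{v_j^k,2\eta W/\beta\}$.
\end{itemize}
Working backwards and forwards from $k=e_j$, we find
\[
W\le\max\{e^{L+1}(\varepsilon+\eta W),\,4\eta W/\beta\}.
\]
For small $c$, hence small $\eta$, this yields $W\le2e^{L+1}\varepsilon$.

Once the type and the coordinates $a_j^{k_0}$ are fixed, the phase vector at time $k_0T$ thus lies in a cube of side $C\varepsilon$. The chart is bounded and has bounded Jacobian. Fubini's theorem and \eqref{eq:types} give
\begin{equation}\label{eq:G}
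|\mathcal{G}|\le\bigl(C(k_1+1)\varepsilon^{1/3}\bigr)^N\le\bigl(C(s_1/\tau+1)e^{-\beta s_1/30}\bigr)^N .
\end{equation}

\emph{Step 3: returning to time zero and summing over inputs.}
By Gronwall's inequality, the map $\vx(k_0T)\mapsto\vx(0)$ is $e^{Ck_0T}$-Lipschitz on $\mathcal{G}$ in $\|\cdot\|_\infty$. Lebesgue measure is a multiple of the $nN$-dimensional Hausdorff measure of this norm, so the map multiplies volume by at most $e^{CnNk_0T}$. Since $k_0T\le s_1/(\Lambda\kappa)+T$, we can choose $\Lambda$, depending only on $U$ and the data, so that this factor is at most $(Ce^{\beta s_1/120})^N$.

There are at most $(q+1)^{s_1/h+1}$ quantised inputs up to slow time $s_1$. By \eqref{eq:conditions},
\[
h^{-1}\log(q+1)\le C\delta^{-3/2}\log(1/\delta)\le\beta N/120,
\]
so their number is also at most $(Ce^{\beta s_1/120})^N$. Multiply \eqref{eq:G} by these two factors. The initial states for which some quantised input gives tracking on $J$, with $J$ calm, have measure at most
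\[
\bigl(C(s_1/\tau+1)e^{-\beta s_1/60}\bigr)^N\le e^{-\beta Ns_1/100},
\]
once $s_1$ exceeds a threshold independent of $N$.

\emph{Step 4: finding a calm interval.}
Let $M=\lfloor\eta^{-2}\rfloor+1$ and $\Lambda_1=\Lambda^M$. If a solution tracks on $[S/\Lambda_1,S]$, then by Theorem~\ref{thm:barrier}(b) one of the intervals $[S\Lambda^{-i-1},S\Lambda^{-i}]$, $0\le i<M$, is calm. Hence $|\mathcal{E}_S|\le Me^{-\beta NS/(100\Lambda_1)}$ for large $S$. The lemma follows with $\lambda_1=\beta/(200\Lambda_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The controller produces quantised inputs. Let $s\ge2$, and let $z_l$ be the latest sample. By Lemma~\ref{lem:reduction}(c), \eqref{eq:small} and \eqref{eq:interp},
\begin{equation}\label{eq:sample}
|e^{-\ii\arg Y_1}z_l-r(s)e^{\ii\psi(s)}|\le C(U+\sup|\nu|)+2h\le\eta\rho/32 .
\end{equation}
The trigger then ensures that
\begin{equation}\label{eq:held}
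|e^{-\ii\arg Y_1}\hat z-r(s)e^{\ii\psi(s)}|\le\tfrac{3}{32}\eta\max\{r(s),\rho\}.
\end{equation}
If $r(s)\ge\rho$, the stimulus is therefore on, and $\arg\hat z-\arg Y_1$ is within $\eta/8$ of $\psi(s)$. Rounding adds at most $\eta/8$, and the error in $\alpha$ at most $\eta/4$. Comparing \eqref{eq:controller} with \eqref{eq:block}, we conclude that \emph{the closed loop tracks on every interval in $[2,\infty)$ on which $r\ge\rho$.}

Apply Theorem~\ref{thm:barrier}(a) to each excursion of $r$ above $\rho$. As $3\eta^2/\beta^2\le\rho$, we obtain
\begin{equation}\label{eq:capture}
s_0\ge2,\quad r(s_0)\le\rho\qquad\Longrightarrow\qquad r(s)\le2\rho\quad\text{for all }s\ge s_0 .
\end{equation}
With \eqref{eq:interp}, this proves (a).

Suppose that $\kappa t\ge S_*$ and $|R(t')|>\delta$ for some $t'\ge t$. By \eqref{eq:capture}, $r>\rho$ throughout $[2,\kappa t]$. The solution tracks there, so $\vx(0)\in\mathcal{E}_{\kappa t}$. This set does not depend on $\nu$, and Lemma~\ref{lem:volume} gives (b).

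For (c), note that $mT=h/\kappa\ge\eta\rho/(256\kappa)$. Whenever the stimulus is on and $s\ge2$, \eqref{eq:held} gives $r\ge\rho/3$ and then $\dist(\phi_k,\psi)\le\eta$. Hence $|\dot\theta_j-\chi_kb_j\sin(\theta_j-\psi)|\le2\eta$ for almost all $s\ge2$, and $\dot r\le-\beta\chi_k\sigma^2+2\eta$. The upper long-run mean of $\chi_k\sigma^2$ is thus at most $2\eta/\beta$. The speed of $re^{\ii\psi}$ is at most $\chi_k\sigma+2\eta$, so its upper long-run mean is at most $C\sqrt\eta$. Between consecutive late events, $re^{\ii\psi}$ moves by at least $\eta\rho/32-2\eta\rho/128\ge2h$. The fraction of samples that are events is therefore at most $C\sqrt\eta\le C\delta^{1/4}$.
\end{proof}

\begin{rem}
An exceptional set is unavoidable, since uncoupled identical oscillators with equal gains and equal initial states cannot be separated by any common input. The lower bound on $N$ enters only in Step 3 of Lemma~\ref{lem:volume}. It says that the controller's bit rate is smaller than the rate needed to hold a third of the population at an unstable phase.
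\end{rem}

\section{Control without phase calibration}\label{sec:lag}

The controller \eqref{eq:controller} evaluates no individual phase, but it uses the lag $\alpha_*$. Automatic tuning of such a lag has been proposed in \cite{Montaseri,Rosenblum}. Lemma~\ref{lem:volume} places no restriction on the earlier part of a quantised input. We can therefore justify a simple search, in the spirit of switching adaptive control \cite{Martensson}.

Divide time into epochs $[p!\,mT,(p+1)!\,mT)$, $p\ge1$, and start with $\alpha=0$. At the end of an epoch, increase $\alpha$ by $2\pi/q$ if $\alpha$ was not changed at the start of that epoch and some sample in it satisfied $|z_l|>3\rho$. The resulting controller uses only $\delta$, $U$, the nominal frequency, $T$, $\beta$, $|Z_1|$ and $|Y_1|$.

\begin{thm}\label{thm:lag}
Assume Hypothesis~\ref{ass} and \eqref{eq:conditions}. For almost every initial state in $\cK^N$ and every admissible $\nu$, the lag changes finitely often and the solution is desynchronised to level $\delta$. Updates of the stimulus remain at least $mT$ apart.
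\end{thm}

\begin{proof}
Updates occur only at sampling times and the input is quantised. Estimate \eqref{eq:sample} holds for any lag. Put $S_p=p!\,h$. By Lemma~\ref{lem:volume} and the Borel--Cantelli lemma, almost every initial state lies in only finitely many of the sets $\mathcal{E}_{S_p}$. Fix such a state.

Suppose that $\alpha$ changes infinitely often. Then, for arbitrarily large $p$, it is set at the start of epoch $p$ to a value within $\pi/q\le\eta/8$ of $\alpha_*$. It keeps this value during epochs $p$ and $p+1$. Choose such a $p$ with $p+1\ge\Lambda_1$, $S_p\ge S_*$ and $\vx(0)\notin\mathcal{E}_{S_{p+1}}$. The solution does not track on $[S_p,S_{p+1}]$, so $r<\rho$ somewhere in that interval. The proof of \eqref{eq:capture} now gives $r\le2\rho$ for as long as the lag is unchanged. By \eqref{eq:sample}, no sample from epoch $p+1$ onwards exceeds $3\rho$ in modulus, so the lag never changes again. This is a contradiction.

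Hence the lag is eventually constant, and all late samples satisfy $|z_l|\le3\rho$. By \eqref{eq:sample} and \eqref{eq:interp}, $|R(t)|\le4\rho=\delta$ for large $t$.
\end{proof}

\section{Examples and limits of common-input control}\label{sec:limits}

\subsection{Optimality of the amplitude}

On $\mathbb{R}^2=\mathbb{C}$, take $f(x)=(1+\ii-|x|^2)x$, $Y(x)=\operatorname{Re}x$, and a smooth $g$ equal to $\ii x\sin(\arg x)$ for $|x|\ge1/4$. Let $\cK=\{1/2\le|x|\le3/2\}$, $\cK_1=\{1/3\le|x|\le2\}$, $b_j=1$ and $F_j=\ii d_j(t)x_j$, where $|d_j|\le D/2$. Hypothesis~\ref{ass} holds, and the phases $\theta_j=\arg x_j$ satisfy exactly
\begin{equation}\label{eq:example}
\dot\theta_j=1+d_j(t)+u(t)\sin\theta_j .
\end{equation}
A \emph{causal controller} is a jointly measurable rule that gives $u(t)$ in terms of $t$, the initial state and the detunings $d_j$ on $[0,t)$. It may therefore use the whole history of the full state.

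\begin{thm}\label{thm:lower}
Let $N\ge4$ be even and $0<D\le U$. For every causal controller with $|u|\le U$ there are piecewise constant detunings $|d_j(t)|\le D/2$ such that, for almost every initial state in $\cK^N$, the solution of \eqref{eq:example} satisfies
\[
\limsup_{t\to\infty}|R(t)|\ge\frac1{8000}\Bigl(\frac DU\Bigr)^2 .
\]
\end{thm}

\begin{proof}
Rescale time so that $|u|\le1$ and $|d_j|\le\eta$, where in this proof $\eta=D/(2U)$. The common frequency does not enter phase differences. Put $\epsilon=\eta/200$, and use a time grid of step $h_0\le\epsilon/8$ with $1/h_0\in\mathbb{N}$. We first give a strategy that chooses $d\in\{-\eta,0,\eta\}^N$ on each step from the states at the present and earlier grid times. It forces $|R|\ge\eta^2/2000$ within a bounded number of steps, for every state and every input.

\emph{Step 1: gathering half of the oscillators.}
Label the phases so that $\theta_1\le\dots\le\theta_N\le\theta_1+2\pi$, and put
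\[
\ell_1=\theta_{N/2}-\theta_1,\quad \ell_2=\theta_{N/2+1}-\theta_{N/2},\quad \ell_3=\theta_N-\theta_{N/2+1},\quad \ell_4=\theta_1+2\pi-\theta_N .
\]
Two arcs of lengths $\ell_1,\ell_3$ each carry half of the population, and $\ell_2,\ell_4$ are the gaps. While $\ell_1,\ell_3>2\epsilon$ at grid times, assign $+\eta$ to the oscillators in the first half of their arc and $-\eta$ to the others. Oscillators with equal detuning keep their order, and phase differences change by at most $4h_0\le\epsilon/2$ in a step. So the same four oscillators remain the endpoints, and $\ell_1,\ell_3\ge\epsilon$. For $i=2,4$ we have $\dot\ell_i\ge2\eta-|\ell_i|$. The gaps are thus positive at positive times, and at least $\eta h_0$ after the first step.

Consider the logarithmic cross-ratio
\[
V=\log\frac{\sin(\ell_2/2)\sin(\ell_4/2)}{\sin(\ell_1/2)\sin(\ell_3/2)} .
\]
It is known that a sinusoidal common input preserves cross-ratios \cite{Marvel}. Indeed, the input contributes $\frac u2(\cos\theta+\cos\theta')$ to the derivative of $\log\sin\frac{\theta-\theta'}2$, and these terms cancel in $V$. Therefore
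\[
\dot V=\eta\sum_{i=1}^4\cot(\ell_i/2)\ge\eta .
\]
For the inequality, note that the four angles $\ell_i/2$ are positive with sum $\pi$. The smallest has cotangent at least $1$, the next has positive cotangent, and the cotangents of the other two have positive sum.

After the first step $V\ge2\log\sin(\eta h_0/2)$, while $V\le-2\log\sin(\epsilon/2)$ throughout. So this stage ends within a time depending only on $\eta$ and $h_0$. At its end, a set $\mathcal{A}$ of $N/2$ oscillators lies in an arc of length at most $2\epsilon$.

\emph{Step 2: spreading the other half.}
Form $\lfloor N/4\rfloor\ge N/6$ disjoint pairs outside $\mathcal{A}$. For one unit of time, give the members of each pair detunings $\pm\eta$, and give all other oscillators detuning $0$. The diameter of $\mathcal{A}$ stays below $2e\epsilon<6\epsilon$. The phase difference of a pair obeys $\dot\Delta=2\eta+p(t)\Delta$ with $|p|\le1$. If $|\Delta(0)|\le\eta/3$, then
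\[
\frac\eta3\le2(1-e^{-1})\eta-\frac{e\eta}3\le\Delta(1)\le2(e-1)\eta+\frac{e\eta}3<\pi .
\]
Each pair is thus at distance at least $\eta/3$ at the beginning or at the end of this stage. At one of these two times, this holds for at least $N/12$ pairs. Let $\vartheta$ be the phase of a member of $\mathcal{A}$ at that time. At least $N/12$ oscillators outside $\mathcal{A}$ are at distance at least $\eta/6$ from $\vartheta+\pi$. Hence
\[
|R|\ge\av{\cos(\theta_j-\vartheta)}\ge\frac{1-18\epsilon^2}{2}-\frac12+\frac{1-\cos(\eta/6)}{12}\ge\frac{\eta^2}{876}-9\epsilon^2\ge\frac{\eta^2}{2000}.
\]

\emph{Step 3: removing the dependence on the state.}
Let $k_*$ bound the number of steps in the strategy. Choose $d$ independently and uniformly from $\{-\eta,0,\eta\}^N$ on each grid step, and fix an initial state. By causality, the state at a grid time is determined by the earlier choices. Conditionally on the past, the next $k_*$ choices therefore carry out the strategy with probability at least $3^{-Nk_*}$. Almost surely this happens infinitely often, so $\limsup|R|\ge\eta^2/2000$. By Fubini's theorem, some fixed realisation of $d$ has this property for almost every initial state.
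\end{proof}

\begin{rem}
If $0<U<D$, apply Theorem~\ref{thm:lower} with $U$ in place of $D$. It follows that, for $\delta<1/8000$, guaranteeing level $\delta$ requires $U\ge D/\sqrt{8000\,\delta}$. For this oscillator, small $\delta$, $0<D\le c^2\delta^2$ and every sufficiently large even $N$, the least amplitude that works for all admissible $F_j$ is therefore of order $D/\sqrt\delta$. Full state information and unlimited communication improve it by at most a constant factor.
\end{rem}

\subsection{Strong coupling}

The fully actuated design of \cite{Yang} assumes a phase response without zeros. With a common input and such a response, no amplitude overcomes strong coupling. Some restriction on $D$ in Theorem~\ref{thm:main} is therefore necessary.

\begin{prop}
Let $Z>0$ be smooth and $2\pi$-periodic, let $K>\max|Z'/Z|$, and consider
\[
\dot\theta_j=1+\frac KN\sum_{k=1}^N\sin(\theta_k-\theta_j)+Z(\theta_j)u(t).
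\]
There is $w_0>0$, independent of $N$, such that $|R(t)|\to1$ for every locally bounded input whenever the initial phases lie in an arc of length $w_0$.
\end{prop}

\begin{proof}
In the coordinate $\varphi=\int_0^\theta\dd\theta'/Z(\theta')$ we have $\dot\varphi_j=\Phi(t,\theta_j)+u$, where
\[
\Phi(t,\theta)=\frac{1+K\av{\sin(\theta_k-\theta)}}{Z(\theta)} .
\]
On an arc of length $w$ containing all phases, $\partial_\varphi\Phi=Z\,\partial_\theta\Phi\le-K+\max|Z'/Z|+O(w)$. The input cancels from differences of the $\varphi_j$, and distances in $\varphi$ and $\theta$ are comparable. A sufficiently small diameter therefore decays exponentially.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

One charge-balanced input, updated at events from one aggregate measurement, desynchronises large weakly coupled networks of nearly identical oscillators to a prescribed level. Under Hypothesis~\ref{ass} and \eqref{eq:conditions}, this holds for every topology and almost every admissible initial state, without a calibrated stimulation phase. The amplitude $D/\sqrt\delta$ is of optimal order in the worst case.

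Our constants, including the rate $\lambda$ and the threshold on $N$, are very conservative and are not meant as design values. The results control the first order parameter and do not exclude balanced cluster states. It remains open whether higher harmonics of the phase response permit smaller amplitudes, and whether the guarantees extend to delayed coupling or to stimulation that reaches only part of the network.

\end{document}
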